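# Tight Statistical-Query Bounds for Learning Convex Sets in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well an unknown convex set in $\mathbb R^n$ can be learned under the Gaussian distribution with a given budget of statistical queries. Klivans, O'Donnell and Servedio (2008) gave an algorithm of complexity $n^{O(\sqrt n)}$ and a lower bound of $2^{\Omega(\sqrt n)}$, leaving a factor $\log n$ in the exponent. We show that this factor is necessary for statistical-query algorithms, even with noise-free labels. We also cover budgets far too small for accurate learning: accuracy $\frac12+a$ takes budget $n^{\Theta(a\sqrt n)}$ for every $a$ between $C\log n/\sqrt n$ and $0.49$. The hard instance is a random polytope whose low-degree spherical harmonics are removed by a greedy procedure that preserves convexity.

## 1 Introduction

Convex sets are among the basic nonparametric classes of learning theory. Under the Gaussian distribution, polynomial regression learns them to constant error in time $n^{O(\sqrt n)}$, and $2^{\Omega(\sqrt n)}$ examples are required [KOS08]. The gap leaves open whether regression is the right algorithm. The known hard instances have only $2^{O(\sqrt n)}$ facets, and a learner might find these faster than it can estimate all $n^{\Theta(\sqrt n)}$ coefficients.

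We show that no statistical-query (SQ) learner improves on the order of the exponent. This model contains polynomial regression, moment methods, and gradient methods with inexact gradients. We measure performance by the worst-case error at a given budget, and our bounds remain tight when that error is close to $\frac12$.

A similar small-budget regime is studied by Wüthrich, Schölkopf and Krause [WSK21], who optimize a Gaussian process on $N$ points with $T\ll N$ evaluations. In their setting, a greedy step need not close a useful share of the gap to the optimum. Once part of the target is conceded, however, the price of progress drops to a small power of $N$, and the gap shrinks geometrically.

A similar exchange appears in our construction of hard instances. Our starting point is a sublevel set of the maximum of $N$ Gaussians, and our gap is the size of its harmonics of degree at most $k$. The polynomial that cancels the gap can be pointwise $n^{\Theta(k)}$ times larger than the gap, which would destroy convexity. Conceding its tails lowers this price to $N^{0.07}$, and the gap still halves at every step. As a result, $N=e^{O(k)}$ facets suffice to defeat a budget of $n^{\Omega(k)}$.

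### 1.1 Related Work

We group earlier results by the access that the learner has to the target.

#### 1.1.1 Random Examples and Membership Queries

The upper bound of [KOS08] rests on Ball's $O(n^{1/4})$ bound on Gaussian surface area [Bal93]. Nazarov [Naz03] showed that this bound is attained by random polytopes like the one we start from. De and Servedio [DS21] achieve advantage $\Omega(1/\sqrt n)$ in polynomial time. They also show that $T\ge n$ membership queries give advantage at most $O(\log T/\sqrt n)$. For large budgets, our SQ barrier is lower by a factor $\log n$.

#### 1.1.2 Statistical Queries with Adversarial Labels

For agnostic learning, SQ complexity is governed by approximate degree; see [DFT+15, DKPZ21, HSSV22], and [PSW26] for recent upper bounds. For convex sets, Lange, Marcussen and Vasilyan [LMV26] record the agnostic bound $2^{\Omega(\sqrt n+\log n/\varepsilon^2)}$. At constant error, this is still $2^{\Omega(\sqrt n)}$.

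Technically, [DFT+15, HSSV22] are closest to our work. They truncate polynomials to turn a function of small low-degree weight into a bounded function with none, and we use that idea as well. Their corrected function only has to be a valid noisy label. Ours has to remain the indicator of a convex set.

#### 1.1.3 Symmetry and Moment Matching

Hiding a moment-matching instance by a random rotation goes back to [DKS17]. For lower bounds based on group orbits and spherical harmonics, see [AB22, JKMS25]. One could try to match moments by taking the facet normals to form a spherical $k$-design. Such a design has $(n/k)^{\Omega(k)}$ points [DGS77], which loses exactly the logarithm in question.

## 2 Problem Definition

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$ and let $x\sim\gamma$. The target is $f=\mathbf 1_K$, where $K$ is closed and convex.

A learner with **budget** $T$ adaptively asks at most $T$ queries $Q:\mathbb R^n\times\{0,1\}\to[0,1]$. For each, an oracle returns $\mathbb E\,Q(x,f(x))$ up to an error of $1/T$ [Kea98]. The learner then outputs any measurable $h:\mathbb R^n\to\{0,1\}$. It may be randomized, and its computation is unrestricted. We study
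$$\operatorname{err}(T):=\inf_{\text{learner}}\ \sup_{K,\ \text{oracle}}\ \mathbb P\big(h(x)\ne f(x)\big).$$
The **advantage** of a hypothesis is $\frac12$ minus its error.

Integrals over the unit sphere $\mathbb S$ use the uniform probability measure. The **section** of $K$ at radius $r$ is $K_r:=\{\omega\in\mathbb S:r\omega\in K\}$, and $\alpha(r)$ is its measure. We write $\mathcal P_d$ for the polynomials of degree at most $d$ on $\mathbb S$, and $\mathcal H_d\subset\mathcal P_d$ for those of mean zero. Throughout, $c,C>0$ are absolute constants, $k$ is an integer, and $n$ exceeds an absolute constant.

## 3 Results

### 3.1 Learning Algorithm

**Definition 1.** Given $k$, estimate the Hermite expansion of $f$ up to degree $Ck$, and call the estimate $\hat f$. Estimate the errors of three sets: the empty set, the centered ball of measure $\frac12$, and $\{\hat f\ge\frac12\}$. Return the best one.

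This combines hypotheses from [DS21] and [KOS08]. Our main task is to show that it cannot be improved.

### 3.2 A Convex Body without Low-Degree Harmonics

**Theorem 1.** *Let $\log n\le k\le n^{0.9}$. There is a convex body $K\subset\mathbb R^n$ such that*

1. *$\int_{K_r}Y=0$ for every $Y\in\mathcal H_k$ and every $r\ge r_0:=0.9996\sqrt n$;*
2. *$\mathbb E\min\{\alpha(|x|),1-\alpha(|x|)\}\ge\max\big\{\frac12-\frac{Ck}{\sqrt n},\ c\min\{1,\frac{\sqrt n}k\}\big\}$.*

The first property says that $K$ looks rotation invariant to low-degree tests. It is needed at each radius separately, since a query can select a thin shell. The second says that rotation-invariant hypotheses predict $K$ poorly.

*Proof outline.* The full proof is in Appendix A. We take $N=e^{O(k)}$ random facets and bend them to obtain strictly positive curvature. The low-degree harmonics of this body, and of a measure on its boundary, are $N^{-\Omega(1)}$. Moving the boundary by a polynomial therefore changes the harmonics by nearly a multiple of that polynomial. A clipped and smoothed version of this move halves the harmonics. We repeat it indefinitely, and the total displacement stays below the curvature.

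### 3.3 Upper and Lower Bound on the Error

#### 3.3.1 Upper Bound for the Algorithm of Definition 1

**Theorem 2.** *For $1\le k\le\sqrt n/200$, the algorithm of Definition 1 has advantage at least $k/\sqrt n$ with budget $n^{Ck}$.*

*Proof outline.* If the ball has little advantage, then $K$ has small surface area in the shell that carries most of the Gaussian mass. Regression then succeeds at degree $O(k)$. See Appendix B.

#### 3.3.2 Lower Bound for Every Learner

**Theorem 3.** *For $\log n\le k\le n^{0.9}$,*
$$\operatorname{err}\big(n^{k/40}\big)\ \ge\ \max\Big\{\frac12-\frac{Ck}{\sqrt n},\ c\min\Big\{1,\frac{\sqrt n}{k}\Big\}\Big\}.$$

*Proof.* Put $T=n^{k/40}$ and take $K$ from Theorem 1. Let $f_O=\mathbf 1_{OK}$ for a uniformly random orthogonal matrix $O$. The spherical harmonics of degree $\ell>k$ form a space of dimension
$$D_\ell\ge\binom{n+k-2}{k}\ge(n/k)^k\ge T^4 .$$

Fix $\psi:\mathbb R^n\to[-1,1]$ and $r\ge r_0$. Let $f_\ell$ and $\psi_\ell$ be the harmonic components of $\mathbf 1_{K_r}$ and $\psi(r\,\cdot)$. By Theorem 1(1) and Schur orthogonality,
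$$\mathbb E_O\Big(\int_{\mathbb S}\big(f_O(r\omega)-\alpha(r)\big)\psi(r\omega)\Big)^2=\sum_{\ell>k}\frac{\|f_\ell\|_2^2\,\|\psi_\ell\|_2^2}{D_\ell}\le T^{-4}.$$
The radii below $r_0$ have mass at most $e^{-cn}\le 1/(2T)$. Jensen's inequality in $r$, followed by Chebyshev's inequality, gives
$$\mathbb P_O\Big(\big|\mathbb E_x[(f_O(x)-\alpha(|x|))\psi(x)]\big|>1/T\Big)\le4T^{-2}.\tag{1}$$

Consider the reference model in which the label of $x$ is Bernoulli with mean $\alpha(|x|)$. Let the oracle return the reference value of a query whenever this is a legal answer, and the true value otherwise.

Fix the learner's random seed and run it on the reference answers. This determines at most $T$ queries and a hypothesis $h$, none of which depends on $O$. Apply (1) to $Q(\cdot,1)-Q(\cdot,0)$ for each of these queries, and to $1-2h$.

Except with probability $8/T$, the run on $f_O$ equals the reference run, and the error of $h$ is within $1/T$ of its reference error. The reference error is at least $\mathbb E\min\{\alpha,1-\alpha\}$. Averaging over the seed and $O$, we lose at most $9/T$ from Theorem 1(2), which the constants absorb. ∎

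### 3.4 The Required Budget

**Corollary 1.** *The smallest budget with which convex sets can be learned*

1. *to any fixed error $\varepsilon\in(0,\frac12)$ is $n^{\Theta(\sqrt n)}$;*
2. *to advantage $a\in[C\log n/\sqrt n,\ 0.49]$ is $n^{\Theta(a\sqrt n)}$;*
3. *to error $\varepsilon\in[n^{-0.4},\frac14]$ is at least $n^{\Omega(\sqrt n/\varepsilon)}$.*

*Proof.* For the lower bounds, apply Theorem 3 with $k$ a small constant multiple of $(\frac12-\varepsilon)\sqrt n$, $a\sqrt n$ and $\sqrt n/\varepsilon$, respectively. For $a\le1/400$, the upper bound is Theorem 2. The other upper bounds follow from the low-degree algorithm of [KOS08], which has budget $n^{O(\sqrt n/\varepsilon^2)}$ (see Appendix B). ∎

For example, budget $2^{O(\sqrt n)}$ yields only advantage $O(1/\log n)$ in the worst case.

## 4 Relation to Sample Complexity

The obstacle in Theorem 3 is computational. The body $K$ contains the unit ball and lies in the ball of radius $2\sqrt n$. Hence a $1/\operatorname{poly}(n)$-net of the orthogonal group yields an accurate cover of its rotations, of size $e^{\operatorname{poly}(n)}$. Exhaustive search over this cover learns the hard family from polynomially many examples. Whether the *sample* complexity of all convex sets is $2^{\Theta(\sqrt n)}$ remains open.

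## 5 Limitations

The lower bound applies to SQ algorithms, and does not rule out faster algorithms of other kinds. For vanishing error, the exponent $\sqrt n/\varepsilon$ does not match the exponent $\sqrt n/\varepsilon^2$ of [KOS08]. We do not treat advantages below $C\log n/\sqrt n$. Finally, our constants are very large, so the results are asymptotic.

## 6 Conclusion

For SQ learning of convex sets under the Gaussian distribution, polynomial regression has the optimal exponent up to a constant factor, including its logarithm. From budget $n^{C\log n}$ up to $n^{c\sqrt n}$, the best possible advantage is of order $\log T/(\sqrt n\log n)$. Both conclusions hold without label noise.

## A Proof of Theorem 1

### A.1 Notation

Let $N=\lceil e^{Ak}\rceil$, where $A$ is a large absolute constant, and let $n$ be large in terms of $A$. We write $X\lesssim Y$ if $X\le e^{Ck}Y$ with $C$ **independent of $A$**. Since $k\ge\log n$, fixed powers of $n$ are $\lesssim1$. We choose $A$ so that each of the finitely many hidden factors below is at most $N^{0.001}$.

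Functions on $\mathbb S$ are differentiated through their $0$-homogeneous extensions. Let $\|v\|_{j,\pi}$ be the $L^\pi(\mathbb S)$ norm of $\sum_{i\le j}|\nabla^iv|$. For $q\in\mathcal P_k$ and fixed $\pi\in[2,\infty)$,
$$\|q\|_{5,2}\lesssim\|q\|_2,\qquad \|q\|_\pi\le\pi^{k}\|q\|_2\lesssim\|q\|_2.\tag{2}$$
The first bound follows by iterating $\|\nabla q\|_2^2\le d(d+n-2)\|q\|_2^2$ on $\mathcal P_d$. The second is hypercontractivity on the sphere [MW82].

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Define $s_*$ by $N(1-\Phi(s_*))=\log2$. Then $s_*^2\le2\log N$, and $N\varphi(s_*)$ is within absolute constant factors of $s_*$. Put
$$J=[\,s_*-1/s_*,\ 1.002\,s_*\,].$$
Perturbations will be families $p=(p_s)_{s\in J}$ in the Banach space $\mathcal X=C^2(J;C^5(\mathbb S))$. For these, and for polynomial-valued maps $m$ on $J$, define
$$|p|_\pi=\max_{i\le2}\sup_{s\in J}\|\partial_s^ip_s\|_{5,\pi},\qquad [m]=\max_{i\le2}\sup_{s\in J}\|\partial_s^im(s)\|_2 .$$

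### A.2 The Random Polytope

Given $u_1,\dots,u_N\in\mathbb R^n$, let $y_i(\omega)=\langle u_i,\omega\rangle$ and $g=\max_iy_i$. We move the boundary only where a single facet is active.

Fix a smooth nonincreasing function $\theta$ with $\theta(v)=1-e^{2v}$ for $v\le-2$ and $\theta(v)=0$ for $v\ge-1$. Fix a smooth $b:\mathbb R\to[0,1]$, supported in $[-\frac12,\frac12]$, with $b(0)=1$. Write $\theta_s(y)=\theta(s_*(y-s))$ and set
$$\chi_s=\sum_ib\big(s_*(y_i-s)\big)\prod_{l\ne i}\theta_s(y_l),\qquad \sigma_s=\delta(g-s)\,\chi_s=\sum_i\delta(y_i-s)\prod_{l\ne i}\theta_s(y_l).$$
Here $\delta$ is the Dirac function, so $\sigma_s$ is a measure on $\{g=s\}$. For $Z\sim\mathcal N(0,1)$, put
$$\lambda(s)=N\varphi(s)\big(\mathbb E\,\theta_s(Z)\big)^{N-1}.$$

**Lemma 1.** *On $J$ we have $\lambda\gtrsim N^{-0.005}$, and the first two derivatives of $\log\lambda$ are $\lesssim1$. Moreover, there are $u_1,\dots,u_N$ with $\sqrt n/2\le|u_i|\le2\sqrt n$ such that the projections onto $\mathcal P_{2k}$ of*
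$$\mathbf 1\{g\le s\}-\Phi(s)^N\qquad\text{and}\qquad\sigma_s-\lambda(s)$$
*are $C^2$ in $s\in J$ and satisfy $[\,\cdot\,]\lesssim N^{-1/4}$.*

*Proof.* Let $\Psi(y)=\min\{1,e^{2s_*(y-s_*)}\}$. Direct integration gives $\mathbb E\Psi(Z)\le C/N$ and, for each fixed $j$,
$$\mathbb E\big[\Psi(Z)(1+|Z|)^j\big]\lesssim1/N.\tag{3}$$
For $s\in J$ we have $1-\theta_s\le C\Psi$, so $(\mathbb E\theta_s(Z))^{N-1}\ge c$. Also $\varphi(s)\ge N^{-0.005}\varphi(s_*)$. Derivatives of $\mathbb E\theta_s(Z)$ can be moved onto the Gaussian density, so they are $\lesssim1/N$ by (3). This proves the claims about $\lambda$.

Now draw the $u_i$ independently from $\gamma$. For fixed $\omega$, the vector $y(\omega)$ is standard Gaussian in $\mathbb R^N$. Consider products $F_v(y)=\prod_l(1-\psi_v(y_l))$ from two families:

- $1-\psi_v(y)=\mathbf 1\{y\le s\}$, with parameter $v=s\in J$;
- $1-\psi_v(y)=\theta_s(y)+z\mathbf 1\{y>a\}$, with $v=(s,a,z)$, $s\in J$, $|a-s|\le\frac1{2s_*}$ and $z\in[0,1]$.

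All factors lie in $[0,1]$. The first family gives $\mathbf 1\{g\le s\}$. Applying $-\partial_a\partial_z$ to the second at $a=s$, $z=0$ gives $\sigma_s$. The same operation applied to $\mathbb EF_v$ gives $\lambda(s)$.

Let $\Gamma(v)$ be the projection of $F_v(y(\cdot))-\mathbb EF_v$ onto $\mathcal P_{2k}$. We claim that every parameter derivative $\partial^\beta$ of order at most 7 satisfies
$$\mathbb E\|\partial^\beta\Gamma(v)\|_2^2\lesssim N^{-3/5}.\tag{4}$$Let $W_j$ be the squared $L^2$ norm of $\partial^\beta$ applied to the degree-$j$ Hermite component of $F_v$. Let $t$ be the inner product of two independent uniform points of $\mathbb S$. Let $R(t)$ be the reproducing kernel of $\mathcal P_{2k}$, which satisfies $|R|\le(n+1)^{2k}$. Orthogonality of Hermite components gives
$$\mathbb E\|\partial^\beta\Gamma(v)\|_2^2=\sum_{j\ge1}W_j\kappa_j,\qquad\kappa_j=\mathbb E[R(t)t^j].$$
Here $0\le\kappa_j\le1$, because projections are contractions. We split the sum at $j_0=100k$.

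*Low degrees.* Let $Z,Z'$ be standard Gaussians with correlation $\tau$, and put
$$\rho_\tau(v,v')=\mathbb E\big[(1-\psi_v(Z))(1-\psi_{v'}(Z'))\big].$$
Independence of the $N$ coordinates gives
$$\sum_{j\ge1}4^{-j}W_j=\partial_v^\beta\partial_{v'}^\beta\big(\rho_{1/4}^N-\rho_0^N\big)\Big|_{v'=v}.$$
Each $\psi_v$ is a combination of translates of two fixed functions, and these translates are bounded by $C\Psi$. Moving derivatives onto the density only introduces polynomial factors in $Z,Z'$.

Gaussian hypercontractivity gives $\mathbb E[f_1(Z)f_2(Z')]\le\|f_1\|_{5/4}\|f_2\|_{5/4}$ for $0\le\tau\le\frac14$. With (3), this shows that $\rho_{1/4}-\rho_0$ and its derivatives of fixed order are $\lesssim N^{-8/5}$. Derivatives of positive order of $\rho_0$ and $\rho_{1/4}$ are $\lesssim1/N$. Since both functions lie in $[0,1]$, differentiating
$$\rho_{1/4}^N-\rho_0^N=N(\rho_{1/4}-\rho_0)\int_0^1\big(\rho_0+\xi(\rho_{1/4}-\rho_0)\big)^{N-1}d\xi$$
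yields $\sum_{j\ge1}4^{-j}W_j\lesssim N^{-3/5}$. As $4^{j_0}\lesssim1$, the degrees $j\le j_0$ satisfy the required bound.

*High degrees.* The derivative $\partial^\beta F_v$ is a sum of $O(N^7)$ products, each with at most seven differentiated factors. The degree-$j$ Hermite coefficient of such a factor is at most $C(1+j)^4$. Hence $W_j\lesssim N^{14}(1+j)^C$.

We have $\mathbb Et^{2j_0}\le(2j_0/n)^{j_0}\le n^{-8k}$, because $k\le n^{0.9}$ and $n$ is large. Fixed negative moments of $1-|t|$ are bounded. By Cauchy–Schwarz,
$$\sum_{j>j_0}W_j\kappa_j\lesssim N^{14}n^{2k}\,\mathbb E\frac{|t|^{j_0}}{(1-|t|)^{C+1}}\lesssim N^{14}n^{-2k}\le N^{-1}.$$
This proves (4), and the uniform convergence justifies termwise differentiation.

The parameter domains have dimension at most three and side lengths at least $1/n$. By (4), Markov's inequality and Sobolev embedding, with probability at least $\frac12$ both maps $\Gamma$ have $C^4$ norm $\lesssim N^{-3/10}$. The bounds on $|u_i|$ fail with probability at most $Ne^{-cn}=o(1)$. ∎

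We fix these vectors from now on.

### A.3 The Effect of a Perturbation

Let $\eta=N^{-1/10}$. For $p\in\mathcal X$, the perturbed section is
$$E_s(p)=\{\omega:g(\omega)\le s+\chi_s(\omega)p_s(\omega)\}.$$

**Lemma 2.** *Let $Y\in\mathcal P_k$ with $\|Y\|_2=1$, and let $w\in\mathcal X$.*

1. *The function $s\mapsto\int w_sY\,d\sigma_s$ has $C^2(J)$ norm $\lesssim|w|_2$.*
2. *If $|p|_\infty\le\eta$ and $|p+w|_\infty\le\eta$, then*
$$s\mapsto\int_{E_s(p+w)}Y-\int_{E_s(p)}Y-\int w_sY\,d\sigma_s$$
*has $C^2(J)$ norm $\lesssim\eta|w|_2$.*

*Proof.* All derivatives of $\chi$ of fixed order in $(s,\omega)$ are $\lesssim1$. To see this, note that its summands have disjoint supports and that $|\theta^{(j)}|\le C_j(1-\theta)$ for $j\ge1$. The terms produced by the product rule are then controlled by
$$\sum_{S}\ \prod_{l\in S}\big(1-\theta_s(y_l)\big)\prod_{l\notin S}\theta_s(y_l)=1 .$$

Near each point of the support of $\chi_s$, the function $g$ equals a single $y_i$. There it is smooth, its derivatives are $\lesssim1$, and $|\nabla g|^2=|u_i|^2-y_i^2\ge1$. Thus, whenever $|e|_\infty\le\eta$, the function $G=g-s-\chi_se_s$ satisfies $|\nabla G|\ge\frac12$ on this support.

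For $v$ supported there, let $\mathcal Dv=-\operatorname{div}(v\nabla G/|\nabla G|^2)$. Integration by parts gives, for $0\le j\le3$,
$$\Big|\int\delta^{(j)}(G)\,v\Big|=\Big|\int_{\{G>0\}}\mathcal D^{j+1}v\Big|\lesssim\|v\|_{4,1}.\tag{5}$$
This identity also justifies the differentiations below: smooth the step function, integrate by parts, and pass to the limit.

With $p^\tau=p+\tau w$, we have
$$\int_{E_s(p+w)}Y-\int_{E_s(p)}Y=\int_0^1\!\!\int\delta(g-s-\chi_sp_s^\tau)\,\chi_sw_sY\,d\tau .$$
The expression in part 2 therefore equals
$$-\int_0^1\!\!\int_0^1\!\!\int\delta'(g-s-\xi\chi_sp^\tau_s)\,\chi_s^2\,p_s^\tau\,w_sY\,d\xi\,d\tau .$$
Differentiate at most twice in $s$. Each resulting term has the form (5), where $v$ is a product of $Y$, some $\partial_s^iw_s$, and a factor of $C^4$ norm $\lesssim\eta$. Cauchy–Schwarz and (2) give $\|v\|_{4,1}\lesssim\eta|w|_2$, which proves part 2.

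The same argument applied to $\int\delta(g-s)\chi_sw_sY$ proves part 1. ∎

### A.4 Conceding the Tails of a Correction

Convexity requires pointwise control of the perturbation, whereas Lemma 2 only needs an approximation in mean square. The next lemma trades one for the other.

**Lemma 3.** *For every $q\in C^2(J;\mathcal H_k)$ there is $w\in\mathcal X$ with*
$$|w|_\infty\lesssim N^{0.06}[q],\qquad|w-q|_2\lesssim N^{-0.02}[q].$$

*Proof.* Put $\zeta=N^{-0.01}$. With $X\sim\gamma$, define
$$(\mathcal Mv)(\omega)=\mathbb E\,v\Big(\frac{\omega+\zeta X}{|\omega+\zeta X|}\Big).$$
Differentiating the Gaussian kernel gives $|\nabla^j\mathcal Mv|\lesssim\zeta^{-5}(\mathcal M(v^2))^{1/2}$ for $j\le5$. Since $\mathcal M$ preserves integrals,
$$\|\mathcal Mv\|_{5,\pi}\lesssim N^{0.05}\|v\|_\pi\qquad(\pi=2,\infty).\tag{6}$$

On harmonics of degree $\ell$, the operator $\mathcal M$ multiplies by $\mathbb EP_\ell(\cos\vartheta)$. Here $P_\ell$ is the Gegenbauer polynomial with $P_\ell(1)=1$, and $\vartheta\le C\zeta|X|$ is the angle of the displacement. Bernstein's inequality for trigonometric polynomials gives $|1-P_\ell(\cos\vartheta)|\le\ell^2\vartheta^2/2$. By (2), every $v\in\mathcal H_k$ satisfies
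$$\|\mathcal Mv-v\|_{5,2}\lesssim N^{-0.02}\|v\|_2 .$$

For such $v$, let $\bar v$ be $v$ clipped at $\pm N^{0.01}\|v\|_2$. Applying (2) with $\pi=102$ gives $\|v-\bar v\|_2\lesssim N^{-1/2}\|v\|_2$. Together with (6), this shows that the continuous map $\mathcal S:\mathcal H_k\to C^5(\mathbb S)$, $\mathcal Sv=\mathcal M\bar v$, satisfies
$$\|\mathcal Sv\|_{5,\infty}\lesssim N^{0.06}\|v\|_2,\qquad\|\mathcal Sv-v\|_{5,2}\lesssim N^{-0.02}\|v\|_2.$$

To retain two derivatives in $s$, we clip before integrating. With $s_0=\min J$, set
$$w_s=\mathcal S(q(s_0))+(s-s_0)\,\mathcal S(q'(s_0))+\int_{s_0}^s(s-a)\,\mathcal S(q''(a))\,da .$$
Comparison with Taylor's formula for $q$ gives both bounds. ∎

### A.5 The One-Step Inequality

Let $m_p(s)$ be the projection of $\mathbf 1_{E_s(p)}$ onto $\mathcal H_k$. By Lemmas 1 and 2, it is $C^2$ in $s$ whenever $|p|_\infty\le\eta$. Its norm $[m_p]$ is the gap to be closed.

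**Lemma 4.** *If $|p|_\infty\le\eta/2$ and $[m_p]\le N^{-1/5}$, then there is $w\in\mathcal X$ with*
$$|w|_\infty\le N^{0.07}[m_p]\qquad\text{and}\qquad[m_{p+w}]\le\tfrac12[m_p].$$

*Proof.* Let $q=-m_p/\lambda$. By Lemma 1, $[q]\lesssim N^{0.005}[m_p]$. Take $w$ from Lemma 3. Then $|w|_\infty\le N^{0.07}[m_p]\le\eta/2$, and $|w|_2\lesssim[q]$ by (2).

For a unit vector $Y\in\mathcal H_k$, write $\langle m_{p+w},Y\rangle$ as the sum of three terms:
$$\Big(\langle m_{p+w}-m_p,Y\rangle-\int wY\,d\sigma\Big)+\int(w-q)Y\,d\sigma+\Big(\int qY\,d\sigma-\lambda\langle q,Y\rangle\Big).$$
We bound their $C^2(J)$ norms.

- The first is $\lesssim\eta[q]$, by Lemma 2(2).
- The second is $\lesssim N^{-0.02}[q]$, by Lemmas 2(1) and 3.
- The third is $\lesssim N^{-1/4}[q]$, by Lemma 1. Indeed, $(\partial_s^iq)Y\in\mathcal P_{2k}$, and its $L^2$ norm is at most $\|\partial_s^iq\|_4\|Y\|_4\lesssim[q]$.

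Taking the supremum over $Y$ gives $[m_{p+w}]\lesssim N^{-0.015}[m_p]$, which suffices by the choice of $A$. ∎

We start from $p=0$, where $[m_0]\le N^{-1/5}$ by Lemma 1, and apply Lemma 4 repeatedly. The steps have total size at most
$$\sum_{j\ge0}N^{0.07}\,2^{-j}N^{-1/5}=2N^{-0.13}\le\eta/2,$$
so the hypotheses continue to hold. As in Graves' mapping theorem [Gra50], the iterates converge in $\mathcal X$. By Lemma 2, $m_p$ is continuous in $p$, so the limit satisfies
$$|p|_\infty\le\eta,\qquad m_p(s)=0\quad\text{for all }s\in J.\tag{7}$$

### A.6 Assembling the Body

Associate with each radius $r$ the level
$$s(r)=s_*\Big(\frac{2\sqrt n}{r}-\frac r{\sqrt n}\Big).$$
Define $r_1$ by $s(r_1)=s_*-1/s_*$. On $[0.9995\sqrt n,r_1]$ we have $s(r)\in J$ and $|s'(r)|\le4s_*/\sqrt n$. Also
$$\sqrt n+\frac{\sqrt n}{4s_*^2}\le r_1\le2\sqrt n .$$

Let $\beta$ be a fixed smooth function that vanishes below $0.9995$ and equals one above $0.9996$. With $p$ from (7), define for $r\le r_1$
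$$P(r\omega)=r\,\beta(r/\sqrt n)\,\chi_{s(r)}(\omega)\,p_{s(r)}(\omega),$$
taking $P=0$ where $\beta$ vanishes. Our body is
$$K=\Big\{x:\ |x|\le r_1,\quad\max_i\langle u_i,x\rangle+\frac{s_*}{\sqrt n}|x|^2-P(x)\le2s_*\sqrt n\Big\}.$$

**Convexity.** The function $P$ is $C^2$, and its Hessian has norm $\lesssim\eta$, hence at most $s_*/\sqrt n$. The quadratic term therefore dominates it, and $K$ is convex.

**Property 1.** Dividing the defining inequality by $r$ shows that $K_r=E_{s(r)}(p)$ for $r_0\le r\le r_1$, so (7) applies. For $r>r_1$, the section is empty.

**Property 2.** Lemma 1, and Lemma 2 with $Y=1$, give
$$|\alpha(r)-\Phi(s(r))^N|\le1/n\qquad(r_0\le r\le r_1).$$
The function $\Phi(s)^N$ is within $1/n$ of $\frac12$ at $s_*$, and its derivative on $J$ is at most $Cs_*$. Since $s_*^2\le3Ak$,
$$\Big|\alpha(r)-\frac12\Big|\le\frac2n+\frac{CAk}{\sqrt n}\,|r-\sqrt n|.\tag{8}$$
By the lower bound on $r_1$, this also holds for $r>r_1$.

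Now $\mathbb E\big||x|-\sqrt n\big|\le2$ and $\mathbb P(|x|<r_0)\le e^{-cn}$. Integrating (8) gives the bound $\frac12-Ck/\sqrt n$, where $C$ now absorbs $A$.

For the other bound, (8) shows that $\alpha(r)\in[\frac14,\frac34]$ whenever $|r-\sqrt n|\le c\min\{1,\sqrt n/k\}$. The density of $|x|$ is bounded below on this interval. This completes the proof of Theorem 1. ∎

## B Proof of Theorem 2

Write $f^{>d}$ for the part of the Hermite expansion of $f$ above degree $d$. We use the following result of [KOS08]: a set $B$ of Gaussian surface area $\Gamma$ satisfies
$$\|\mathbf 1_B^{>d}\|_2^2\le C\,\Gamma/\sqrt d.\tag{9}$$

Truncating a normalized Hermite polynomial at level $L$ changes its correlation with $f$ by at most $1/L$. Hence budget $(n^d/\xi)^{C}$ suffices to estimate the degree-$d$ part of $f$ to $L^2$ error $\xi$. Thresholding the estimate at $\frac12$ gives error at most $4(\|f^{>d}\|_2+\xi)^2$. With $\Gamma\le4n^{1/4}$ [Bal93], this is the $n^{O(\sqrt n/\varepsilon^2)}$ bound used in Corollary 1.

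It suffices to show that one of the three candidates in Definition 1 has advantage $2k/\sqrt n$, which is at most $0.01$. Estimating their errors to within $k/(2\sqrt n)$ then proves the theorem. Suppose that neither the empty set nor the ball has this advantage. We show that $\|f^{>d}\|_2\le0.15$ for $d=Ck$. With $\xi=0.05$, the third candidate then has error at most $0.16$.

**The origin is not interior to $K$.** Then $K$ lies in a halfspace $H$ through the origin. Since $\gamma(K)\ge0.49$, we have $\|f-\mathbf 1_H\|_2\le0.1$. Applying (9) to $H$ proves the claim.

**The origin is interior to $K$.** Let $\varrho(\omega)\in(0,\infty]$ be the radial function of $K$, and let $U(\omega)=\mathbb P(|x|\le\varrho(\omega))$. Conditioning on the direction of $x$ shows that the ball has advantage $\int\min\{U,1-U\}$.

Let $I=[\sqrt n-20,\sqrt n+20]$. When $\varrho(\omega)\in I$, the integrand is at least $c$. These directions therefore have measure at most $Ck/\sqrt n$.

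Let $\sigma$ be Gaussian surface measure on $\partial K\cap\{|x|\in I\}$, and let $\Gamma$ be its mass. Put $H(x)=\langle x,\nu(x)\rangle\ge0$, where $\nu$ is the outer normal. The density $\pi_n$ of $|x|$ is at most one, so polar coordinates give
$$\int H\,d\sigma=\int_{\{\varrho\in I\}}\varrho\,\pi_n(\varrho)\le Ck.$$

Next we use an argument of Nazarov [Naz03]. The outer normal rays of a convex set are disjoint and spread apart. Integrating the Gaussian density along them gives
$$1\ge\int\!\!\int_0^\infty e^{-H\tau-\tau^2/2}\,d\tau\,d\sigma\ge\int\frac{d\sigma}{1+H}.$$
By Cauchy–Schwarz, $\Gamma^2\le\int(1+H)\,d\sigma\le\Gamma+Ck$, and so $\Gamma\le C\sqrt k$.

The set $B=K\cap\{|x|\in I\}$ has Gaussian surface area at most $\Gamma+2$. Moreover,
$$\|f-\mathbf 1_B\|_2^2\le\mathbb P(|x|\notin I)\le0.005 .$$
Applying (9) to $B$ with $d=Ck$ gives $\|f^{>d}\|_2\le0.15$. ∎
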